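\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem{rem}{Remark}[section]

\def\g{\gamma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\La{\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{Suprema of Weibull processes under linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider independent r.v.s with density proportional to $\exp(-|x|^r)$, $0<r<2$, conditioned to lie in an arbitrary linear subspace. If the scalars are complex, or if they are real and $r>1/2$, the expected supremum of the resulting canonical process is comparable to the mean $\g_2$ functional of an explicit random linear image of the index set. The constants depend only on $r$. For real scalars and $r\le1/2$ the upper bound still holds and the lower bound fails. As consequences, for $1/2<r<2$ the Lewis position of every subspace of $\ell_r^n$ is isotropic up to constants, and we find the order of the expected maximum of the random surface with potential $|x|^r$ on every finite connected weighted graph.
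\end{abstract}

\maketitle

\section*{Introduction}
The geometry of the index set determines the expected supremum of a Gaussian process up to a constant factor. Much of the theory in \cite{TAL} seeks equally complete descriptions for other processes, the basic case being the canonical process $X_t=\ip Xt$, $t\in T$, of a random vector $X$. In this note $X$ has tails of Weibull type, and its coordinates are tied together by arbitrary homogeneous linear equations.

We first fix the notation. The scalar field $\K$ is $\R$ or $\C$, and in the complex case $X_t=\re\ip Xt$. Index sets are finite. The Euclidean norm is $|\cdot|$, and inequalities between matrices refer to the positive semidefinite order. The letter $L$ stands for an absolute constant and $L(r)$ for a constant depending only on $r$; their values may change from line to line. Throughout,
\[
0<r<2,\qquad \alpha=\frac r2,\qquad \frac1s=\frac1r-\frac12 .
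\]

\begin{defi}
For a metric space $(T,\rho)$ let
\[
\g_2(T,\rho)=\inf\sup_{t\in T}\sum_{m\ge0}2^{m/2}\operatorname{diam}P_m(t).
\]
The infimum is over refining sequences of partitions $(\mathcal P_m)$ with $\mathcal P_0=\{T\}$ and $|\mathcal P_m|\le2^{2^m}$, and $P_m(t)$ is the cell containing $t$. We omit $\rho$ when it is the Euclidean metric.
\end{defi}

\begin{thm}[Fernique, Talagrand, see \cite{TAL}]\label{gauss}
For a centered Gaussian process $(Z_t)_{t\in T}$ and $\rho(t,t')=(\E|Z_t-Z_{t'}|^2)^{1/2}$,
\[
\frac1L\g_2(T,\rho)\le\E\sup_{t\in T}Z_t\le L\g_2(T,\rho).
\]
\end{thm}

Bogucki showed that for tails heavier than exponential the usual chaining bound is not sharp. He obtained a sharp one by averaging $\g_2$ over random rescalings of $T$.

\begin{thm}[Bogucki, \cite{BOG}]\label{bog}
Let $X_1,\dots,X_n$, $n\ge2$, be independent and symmetric with $\P(|X_k|>y)=\exp(-y^r)$. For $T\subset\R^n$ and a uniform random permutation $\pi$, put $T_\pi=\{(t_{\pi(k)}\log^{1/s}(n/k))_{k\le n}: t\in T\}$. Then
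\[
\frac1{L(r)}\E\g_2(T_\pi)\le\E\sup_{t\in T}X_t\le L(r)\E\g_2(T_\pi).
\]
\end{thm}

Hu and Wang \cite{HW}, answering a question of Lata{\l}a, proved that convex hull bounds are not sharp for $r<1$ either. Independent symmetric coordinates with log-concave tails are treated in full in \cite{HWW}. The recent progress for dependent coordinates that we know of concerns log-concave vectors, see for instance \cite{BMM,UNC}, and so it excludes the tails with $r<1$.

We take a subspace $H\subset\K^n$ of dimension $d\ge1$ and the probability measure on $H$ with density proportional to $\exp(-\sum_k|x_k|^r)$. Up to a radial factor, this is the uniform measure on a central section of the ball of $\ell_r^n$. When $H$ consists of gradients on a graph, it is a random surface. In general the measure is not unconditional, and for $r<1$ it is not log-concave.

In a basis of $H$ the exponent is $\sum_k|\ip x{v_k}|^r$, where the vectors $v_k$ span $\K^d$ and may be assumed nonzero. We use the basis of Lewis \cite{LEW} (see \cite{SZ} for $r<1$). To obtain it, maximize $\det S$ over the compact set of $S\ge0$ with $\sum_k\ip{Sv_k}{v_k}^\alpha\le d$. The Lagrange condition, whose multiplier is found by taking the trace against $S$, reads
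\begin{equation}\label{lewis}
S^{-1}=\sum_k\ip{Sv_k}{v_k}^{\alpha-1}v_kv_k^*.
\end{equation}
Substitute $S^{1/2}x$ for $x$, and put $c_k=|S^{1/2}v_k|^r$ and $u_k=S^{1/2}v_k/|S^{1/2}v_k|$. This brings every subspace to the following form.

\begin{defi}
A \emph{Lewis system} in $\K^d$ consists of unit vectors $u_1,\dots,u_n$ and numbers $c_1,\dots,c_n>0$ with $\sum_kc_ku_ku_k^*=I$. Its \emph{Weibull vector} $X$ has density proportional to $\exp(-\sum_kc_k|\ip x{u_k}|^r)$.
\end{defi}

\begin{defi}
Given a Lewis system, let $k_1,k_2,\dots$ be independent with $\P(k_j=k)=c_k/d$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of an independent Poisson process of rate one on $(0,\infty)$. We put
\[
A=\sum_{j\ge1}\min\Big(1,\frac dj\Big)^{2/r}u_{k_j}u_{k_j}^*,\qquad
B=\sum_{j\ge1}\min\Big(1,\frac d{\Gamma_j}\Big)^{2/r}u_{k_j}u_{k_j}^*.
\]
\end{defi}

Our main result, Theorem \ref{main}, states that if $\K=\C$, or if $\K=\R$ and $r>1/2$, then for every Lewis system and every $T$,
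\[
\frac1{L(r)}\E\g_2(A^{-1/2}T)\le\E\sup_{t\in T}X_t\le L(r)\E\g_2(A^{-1/2}T).
\]
For $\K=\R$ and $r\le1/2$ the lower bound is false, and we have no two-sided formula in that range.

The sample $(k_j)$ takes over the role of the permutation. Informally, if $H=\K^n$, then $A$ is diagonal, and a coordinate first drawn at time $\tau n$ is multiplied by about $(1+\tau)^{1/s}$. The $k$-th largest of these times $\tau$ is about $\log(n/k)$, which gives the weights of Theorem \ref{bog}.

As in \cite{BOG}, the vector $X$ is conditionally Gaussian, but now the mixing variables are coupled through a determinant. Such mixtures have been used for sections of $\ell_r^n$ balls in \cite{ENT,BK}, and for random surfaces since \cite{BIK}. The closest earlier work is that of Sellke \cite{SEL}. He used the FKG property of the mixing variables, observed in \cite{BUC}, to obtain a one-sided domination by independent ones. We need a comparison that can be reversed for all $H$ and $T$.

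Other ingredients also have precedents. Sampling according to Lewis weights is the method of \cite{BLM,CP}, and the replacement of $\Gamma_j$ by $j$ appears in \cite{PIS}. Tilted Poisson processes serve as mixing measures in \cite{MV}, and our interpolation resembles the one used for diluted spin glasses \cite{FL}.

The first section proves the upper bound for all $0<r<2$ and gives the counter-example. The second proves the lower bound, first over $\C$ and then over $\R$ by comparison with the complex case. The third contains the applications.

\section{One-sided bound}
From now on a Lewis system is fixed, and $G$ is a Gaussian vector with density proportional to $\exp(-|x|^2)$ on $\K^d$, independent of everything else. Seminorms are only required to be homogeneous over $\R$.

\begin{thm}\label{upper}
Let $0<r<2$ and let $X$ be the Weibull vector of a real or complex Lewis system. For every seminorm $\|\cdot\|$, every $p\ge1$ and every $T\subset\K^d$,
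\[
(\E\|X\|^p)^{1/p}\le L(r)(\E\|B^{-1/2}G\|^p)^{1/p},\qquad
\E\sup_{t\in T}X_t\le L(r)\E\g_2(A^{-1/2}T).
\]
\end{thm}

\subsection{Gaussian mixtures}
A \emph{test function} of degree $p\ge1$ is a convex $f:\K^d\to[0,\infty)$ with $f(\theta x)=|\theta|^pf(x)$ for all $\theta\in\K$. All our laws are invariant under scalars of modulus one. We may therefore replace $\|x\|^p$ by its average over these scalars, which is a test function. We write $a\lesssim b$ for $a\le L(r)^pb$.

For a matrix $\La>0$ let
\[
w(\La)=\E_Gf(\La^{-1/2}G).
\]
The mean of a convex function of a centered Gaussian vector increases with the covariance. Hence $w$ is non-increasing. Also $w(b\La)=b^{-p/2}w(\La)$.

\begin{lem}\label{jensen}
Let $\La>0$ be a random matrix and $\La_0>0$ a deterministic one.
\begin{enumerate}
\item[(a)] If $\E\La\le\La_0$, then $\E w(\La)\ge w(\La_0)$.
\item[(b)] If $\La\ge\La_0$ a.s.\ and $\E\La^{-1}\ge b\La_0^{-1}$ with $b>0$, then $\E w(\La)\ge b^pw(\La_0)$.
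\end{enumerate}
\end{lem}
\begin{proof}
After a linear change of variables $\La_0=I$. Define $D=\min(\La^{-1/2},2)$ by functional calculus. Comparison of covariances and Jensen's inequality give
\[
\E w(\La)\ge\E f(DG)\ge\E f((\E D)G).
\]
In case (a), $D\ge(3I-\La)/2$, so $\E D\ge I$. In case (b), $D\ge\La^{-1}$, so $\E D\ge bI$. Since $\E D\ge bI$ implies $(\E D)^2\ge b^2I$, one more comparison of covariances proves both claims.
\end{proof}

The next lemma shows that the bounds for suprema follow from the bounds for seminorms. Indeed, for $\|x\|=\sup_{t,t'\in T}\re\ip x{t-t'}$ and a symmetric vector $Z$ we have $\E\|Z\|=2\E\sup_{t\in T}\re\ip Zt$.

\begin{lem}\label{depois}
For this seminorm, $\E\|B^{-1/2}G\|$ and $\E\g_2(A^{-1/2}T)$ agree up to a factor $L(r)$.
\end{lem}
\begin{proof}
Let $\eta_-=\inf_j\Gamma_j/j$ and $\eta_+=\sup_j\Gamma_j/j$. By the law of large numbers $0<\eta_-\le1\le\eta_+$ a.s. Doob's inequality for the reverse martingale $\Gamma_j/j$ shows that $\eta_+$ has all moments. The laws of $\eta_\pm$ are universal, these variables are independent of $A$, and
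\[
\eta_+^{-2/r}A\le B\le\eta_-^{-2/r}A.
\]
Hence $\E\|B^{-1/2}G\|$ is comparable to $\E\|A^{-1/2}G\|$. Now apply Theorem \ref{gauss} conditionally on $A$.
\end{proof}

Write $z_k=z_k(x)=|\ip x{u_k}|^2$. A \emph{potential} is a function
\[
V=\sum_k\Psi_k(z_k),\qquad e^{-\Psi_k(z)}=\E e^{-\lambda_kz},
\]
where the $\lambda_k$ are r.v.s with values in $[0,\infty)$, which we take independent. Sums of potentials are potentials. We call $V$ \emph{confining} if $V(x)\ge\varepsilon|x|^\varepsilon-1/\varepsilon$ for some $\varepsilon>0$. In that case $\E_V$ and $\Cov_V$ refer to the probability density proportional to $e^{-V}$, and we set
\[
W(V)=\E_Vf.
\]

Put $\beta=1/2$ for $\K=\R$ and $\beta=1$ for $\K=\C$, and let $\La=\sum_k\lambda_ku_ku_k^*$. Then $e^{-V(x)}=\E e^{-\ip{\La x}x}$. If $V$ is confining, integration in $x$ shows that $\E(\det\La)^{-\beta}<\infty$. It also shows that the density proportional to $e^{-V}$ is that of $\La^{-1/2}G$, once the law of $(\lambda_k)$ is reweighted by $(\det\La)^{-\beta}$ and normalized. We call the reweighted law the \emph{mixing law}.

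The following lemma is a variant of \cite[Theorem 2.7]{SEL}.

\begin{lem}\label{fkg}
Let $V$ be a confining potential, $f$ a test function and $\varphi:[0,\infty)\to[0,\infty)$ non-decreasing and of polynomial growth. Then
\[
\Cov_V(f,\varphi(z_k))\ge\E\Cov(f,\varphi(z_k)\mid\La)\ge0.
\]
\end{lem}
\begin{proof}
We use the FKG inequality in the following form \cite{KR}. Suppose that a probability measure on $[0,\infty)^n$ has density $e^h$ with respect to a product measure, where $h$ is smooth and $\partial_k\partial_lh\ge0$ for $k\ne l$. Then bounded non-increasing functions are non-negatively correlated. We have
\[
\partial_k\partial_l\big(-\beta\log\det(\La+\varepsilon I)\big)=\beta|\ip{(\La+\varepsilon I)^{-1}u_k}{u_l}|^2\ge0.
\]
As $\varepsilon\to0$, the corresponding measures converge to the mixing law in total variation, so the conclusion holds for the mixing law too. The functions $\E(f\mid\La)$ and $\E(\varphi(z_k)\mid\La)$ are square integrable and non-increasing in $(\lambda_k)$, if we give them the value $+\infty$ for singular $\La$. By truncation, their covariance is non-negative. This is the first inequality.

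Given $\La$, the Gaussian vector can be written as $yv+G'$, where $y$ is its scalar product with $u_k$, $v$ is a fixed vector and $G'$ is independent of $y$. The function $y\mapsto\E f(yv+G')$ is convex and depends only on $|y|$, so it is non-decreasing in $|y|$. Two non-decreasing functions of $|y|$ are non-negatively correlated, which gives the second inequality.
\end{proof}

By a \emph{Bernstein function} we mean $\Phi(z)=\int(1-e^{-\lambda z})\,\nu(d\lambda)$, where $\nu$ is a measure on $(0,\infty)$ with $\int\min(1,\lambda)\,d\nu<\infty$. The powers $z^a$, $0<a<1$, are examples. For each $c>0$, $e^{-c\Phi}$ is the Laplace transform of the sum of the points of a Poisson process with intensity $c\nu$. Thus $\sum_kc_k\Phi(z_k)$ is a potential. If it is confining, we call $\Phi$ confining and write
\[
W[\Phi]=W\Big(\sum_kc_k\Phi(z_k)\Big).
\]
In particular, $W[z^\alpha]=\E f(X)$.

\begin{cor}\label{mono}
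\begin{enumerate}
\item[(a)] If $V,\tilde V$ are potentials and $V$ is confining, then $W(V+\tilde V)\le W(V)$.
\item[(b)] If $\Phi_0,\Phi_1$ are confining Bernstein functions and $\Phi_0'\le\Phi_1'$, then $W[\Phi_1]\le W[\Phi_0]$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), add the terms of $\tilde V$ one at a time and use
\begin{equation}\label{add}
W(V+\Psi(z_k))-W(V)=-\frac{\Cov_V(f,1-e^{-\Psi(z_k)})}{\E_Ve^{-\Psi(z_k)}}\le0.
\end{equation}
For (b), the derivative of $W[(1-\theta)\Phi_0+\theta\Phi_1]$ in $\theta$ is $-\sum_kc_k\Cov(f,(\Phi_1-\Phi_0)(z_k))$, which is non-positive by Lemma \ref{fkg}.
\end{proof}

\begin{lem}\label{cov}
The Weibull vector satisfies $\E XX^*\le L(r)I$.
\end{lem}
\begin{proof}
Let $b$ be the largest eigenvalue of $\E XX^*$, with unit eigenvector $h$. Take $f(x)=|\ip xh|^2$ and $V=\sum_kc_kz_k^\alpha$. By scaling, $W(\theta V)=\theta^{-1/\alpha}b$. Differentiating at $\theta=1$, we get $\Cov_V(f,V)=b/\alpha$.

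Let $\Sigma=\E(XX^*\mid\La)$ and $R_k=\ip{\Sigma u_k}{u_k}$. Regression of $\ip Xh$ on $\ip X{u_k}$ gives
\[
\Cov(f,z_k^\alpha\mid\La)=\kappa_r|\ip{\Sigma h}{u_k}|^2R_k^{\alpha-1}.
\]
Here $\kappa_r=\Cov(|g|^2,|g|^r)>0$, where $g$ is a standard Gaussian variable in $\K$ with $\E|g|^2=1$. Since $\E R_k^{1-\alpha}\le b^{1-\alpha}$, the Cauchy--Schwarz inequality yields
\[
b^2|\ip h{u_k}|^2=|\E\ip{\Sigma h}{u_k}|^2\le b^{1-\alpha}\,\E|\ip{\Sigma h}{u_k}|^2R_k^{\alpha-1}.
\]
We sum with the weights $c_k$ and apply Lemma \ref{fkg}. The result is $b/\alpha\ge\kappa_rb^{1+\alpha}$, so $b\le(\alpha\kappa_r)^{-1/\alpha}$.
\end{proof}

\subsection{Upper bound}
We now replace the potential by a random sample of its terms. The construction has two parameters, $a\in\{\alpha/2,\alpha\}$ and $N\in\{0,1,\dots,\infty\}$. Theorem \ref{upper} needs only $a=\alpha$ and $N=0$; the other values serve the lower bound.

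Let $M_{a,N}=2^{\min(J,N)}$, where $J$ is integer valued and $\P(J\ge j)=2^{-aj}$ for $j\ge0$. Splitting the following sum at $2^j=1/z$, we see that
\begin{equation}\label{mark}
\E M_{a,N}e^{-zM_{a,N}}\le\sum_{j\ge0}2^{(1-a)j}e^{-2^jz}\le L(r)z^{a-1},\qquad z>0.
\end{equation}
Define
\[
\Psi_\tau(z)=\begin{cases}-\log\E e^{-zM_{a,N}},&0<\tau\le1,\\ \tau^{-1/\alpha}z,&\tau>1.\end{cases}
\]
The points $(\Gamma_j/d,k_j)$ form a Poisson process $\omega$ with intensity $d\tau\otimes\sum_kc_k\delta_k$. We put
\[
V_{a,N}=\sum_{(\tau,k)\in\omega}\Psi_\tau(z_k),\qquad
\Phi_{a,N}(z)=\int_0^\infty(1-e^{-\Psi_\tau(z)})\,d\tau,\qquad
\Theta_a(z)=z^a+z^\alpha.
\]
The random potential $V_{a,N}$ is a.s.\ confining, because $V_{a,N}(x)\ge V_{a,0}(x)=\ip{Bx}x$. The Bernstein function $\Phi_{a,N}$ is confining, because $\Phi_{a,N}(z)\ge(1-e^{-1})(z^\alpha-1)$. We also note that
\begin{equation}\label{meanB}
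\E B=\int_0^\infty\min(1,\tau^{-1/\alpha})\,d\tau\cdot I=\frac I{1-\alpha}.
\end{equation}

\begin{lem}\label{sample}
For every finite $N$,
\begin{equation}\label{quench}
W[\Theta_a]\lesssim\E W(V_{a,N})\le W[\Phi_{a,N}].
\end{equation}
Moreover,
\begin{equation}\label{limit}
\lim_{N\to\infty}W[\Phi_{a,N}]\lesssim W[\Theta_a].
\end{equation}
\end{lem}
\begin{proof}
Fix a confining potential $U$ and numbers $\kappa\ge1$ and $\tau_0<\infty$. Let $\omega_\theta$ be a Poisson process on $\{\tau\le\tau_0\}$ whose intensity is $\theta$ times that of $\omega$. For $0\le\theta\le1$ consider the potential
\[
U_\theta=U+\kappa(1-\theta)\sum_kc_k\int_0^{\tau_0}(1-e^{-\Psi_\tau(z_k)})\,d\tau+\sum_{(\tau,k)\in\omega_\theta}\Psi_\tau(z_k).
\]
Expand $\E W(U_\theta)$ according to the number of points of $\omega_\theta$. The series can be differentiated term by term, since $W(U_\theta)\le W(U)$ and the middle term of $U_\theta$ is bounded. The middle term contributes a covariance, and the change of intensity contributes the effect \eqref{add} of one extra point. Thus
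\begin{equation}\label{deriv}
\frac d{d\theta}\E W(U_\theta)=\E\sum_kc_k\int_0^{\tau_0}\Big(\kappa-\frac1{\E_{U_\theta}e^{-\Psi_\tau(z_k)}}\Big)\Cov_{U_\theta}\big(f,1-e^{-\Psi_\tau(z_k)}\big)\,d\tau.
\end{equation}
All the covariances are non-negative by Lemma \ref{fkg}. As $\tau_0\to\infty$, dominated convergence shows that the values of $\E W(U_\theta)$ at $\theta=0$ and $\theta=1$ tend to
\[
W\Big(U+\kappa\sum_kc_k\Phi_{a,N}(z_k)\Big)\qquad\text{and}\qquad\E W(U+V_{a,N}).
\]

For $\kappa=1$ the derivative is non-positive, so $\E W(U+V_{a,N})\le W[\Phi_{a,N}]$ by Corollary \ref{mono}(a). Take $U=\varepsilon\sum_kc_kz_k^\alpha$ and let $\varepsilon\to0$. Fatou's lemma gives the second inequality in \eqref{quench}.

Next take $U=\sum_kc_kz_k^\alpha$. Corollary \ref{mono}(a) for the test function $z_k$ and Lemma \ref{cov} give $\E_{U_\theta}z_k\le L(r)$. Since $e^{-\Psi_\tau(z)}\ge(1-2^{-a})e^{-z}$, Jensen's inequality shows that $\E_{U_\theta}e^{-\Psi_\tau(z_k)}\ge1/\kappa$ for some $\kappa=\kappa(r)$. With this $\kappa$ the derivative \eqref{deriv} is non-negative, and therefore
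\begin{equation}\label{raw}
W[z^\alpha+\kappa\Phi_{a,N}]\le\E W(U+V_{a,N})\le\E W(V_{a,N}).
\end{equation}

It remains to compare $\Phi_{a,N}$ with $\Theta_a$. We have
\[
\Phi_{a,N}'(z)=\E M_{a,N}e^{-zM_{a,N}}+\alpha\int_0^1\lambda^{-\alpha}e^{-\lambda z}\,d\lambda,
\]
so $\Phi'_{a,N}\le L(r)\Theta_a'$ by \eqref{mark}. Conversely, $\Phi_{a,\infty}'\ge\Theta_a'/L(r)$. For $z\le1$ this follows from the atom $2^j\in[1/z,2/z)$ of $M_{a,\infty}$, and for $z\ge1$ from the integral over $\lambda\le1/z$.

The derivative of $z\mapsto\Theta_a(bz)$ is at least $b^a\Theta_a'(z)$ if $b\ge1$, and at most $b^a\Theta_a'(z)$ if $b\le1$. Furthermore, $W[\Theta_a(b\,\cdot)]=b^{-p/2}W[\Theta_a]$. Corollary \ref{mono}(b) now gives
\[
W[\Phi_{a,\infty}]\lesssim W[\Theta_a]\lesssim W[z^\alpha+\kappa\Phi_{a,N}].
\]
Together with \eqref{raw} this completes the proof of \eqref{quench}. It also proves \eqref{limit}, because $W[\Phi_{a,N}]\to W[\Phi_{a,\infty}]$ by dominated convergence.
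\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By scaling, $W[\Theta_\alpha]=2^{-p/r}\E f(X)$. Hence \eqref{quench} with $a=\alpha$ and $N=0$ says that $\E f(X)\lesssim\E w(B)$. The bound for suprema follows from Lemma \ref{depois}.
\end{proof}

\subsection{Counter-example for real scalars and $r\le1/2$}\label{counter}
Let $r\le1/2$ and
\[
H=\{x\in\R^{2m}:x_1+x_2=x_3+x_4=\dots=x_{2m-1}+x_{2m}\}.
\]
The coordinate permutations preserving $H$ act transitively. Hence the projections of the coordinate vectors onto $H$ all have the same squared length $c=(m+1)/(2m)$. After normalization they form a Lewis system in $H$ with $c_k=c$. Its Weibull vector $X$ is $c^{-1/s}$ times the vector with density proportional to $\exp(-\sum_k|x_k|^r)$ on $H$.

Let $Y$ be the common value of the sums $x_{2i-1}+x_{2i}$ for the latter vector, and let $h=(1,\dots,1)/\sqrt{2m}$. Then $X_h=c^{-1/s}\sqrt{m/2}\,Y$. With $\varphi(x)=e^{-|x|^r}$, the density of $Y$ is proportional to $q^m$, where
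\[
q(y)=\frac{\varphi*\varphi(y)}{\varphi*\varphi(0)}=1-\frac{\int(\varphi(x+y)-\varphi(x))^2\,dx}{2\int\varphi^2}.
\]
The function $q$ is even and non-increasing on $[0,\infty)$.

Let $0<y\le1/2$. Since $|\varphi'|$ decreases on $(0,\infty)$, the integral in the numerator is at least $y^2\int_y^\infty(\varphi')^2$. Its part over $|x|>2y$ is at most $4y^2\int_y^\infty(\varphi')^2$, and its part over $|x|\le2y$ is at most $4y^{1+2r}$. Thus, up to a factor $L(r)$, $1-q(y)$ equals
\[
D(y)=\begin{cases}y^{1+2r},&r<1/2,\\ y^2\log(1/y),&r=1/2.\end{cases}
\]

For large $m$ define $y_m\in(0,1/2)$ by $mD(y_m)=1$. Then $y_m=o(m^{-1/2})$, and
\begin{align*}
q(y)^m&\ge1/L(r)&&\text{for }|y|\le y_m,\\
q(y)^m&\le\exp\big(-|y|/(L(r)y_m)\big)&&\text{for }y_m\le|y|\le1/2,\\
q(y)^m&\le q(1/2)^{m-1}q(y)&&\text{for }|y|\ge1/2.
\end{align*}
It follows that $\E Y^2\le L(r)y_m^2$, so $\E X_h^2\to0$ as $m\to\infty$.

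For $T=\{0,h\}$ we therefore have $\E\sup_{t\in T}X_t\to0$. On the other hand, Lemma \ref{jensen}(a), \eqref{meanB} and Lemma \ref{depois} give $\E\g_2(A^{-1/2}T)\ge1/L(r)$. So Theorem \ref{upper} cannot be reversed for any real exponent $r\le1/2$, even for sets of two points.

\section{Two-sided bound using complex scalars}
In all the remaining cases Theorem \ref{upper} is sharp.

\begin{thm}\label{main}
Suppose that $\K=\C$ and $0<r<2$, or that $\K=\R$ and $1/2<r<2$. Let $X$ be the Weibull vector of a Lewis system in $\K^d$. Then for every $T\subset\K^d$,
\[
\frac1{L(r)}\E\g_2(A^{-1/2}T)\le\E\sup_{t\in T}X_t\le L(r)\E\g_2(A^{-1/2}T).
\]
Moreover, for every seminorm $\|\cdot\|$ and every $p\ge1$,
\[
\frac1{L(r)}(\E\|B^{-1/2}G\|^p)^{1/p}\le(\E\|X\|^p)^{1/p}\le L(r)(\E\|B^{-1/2}G\|^p)^{1/p}.
\]
\end{thm}

By Theorem \ref{upper} and Lemma \ref{depois}, it remains to prove that $\E w(B)\lesssim\E f(X)$. The cusp of $|x|^r$ at zero produces arbitrarily large mixing variables, which are absent from $B$, and we must show that they do not make $X$ much smaller. Over $\C$ they can be averaged out. Over $\R$ we first treat a special configuration by means of Fisher information. We then couple the real mixing variables with the complex ones so as to reach that configuration.

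\subsection{Lower bound for complex scalars}
\begin{lem}\label{complex}
If $\K=\C$ and $a\in\{\alpha/2,\alpha\}$, then $\E w(B)\lesssim W[\Theta_a]$.
\end{lem}
\begin{proof}
Fix a finite $N$ and write $M=M_{a,N}$. Give each point $(\tau,k)$ of $\omega$ a weight $\lambda$. For $\tau\le1$ it is an independent copy of $M$, and for $\tau>1$ it equals $\tau^{-1/\alpha}$. For a weighted configuration let $\La$ be the sum of $\lambda u_ku_k^*$ over its points. The formula for the Laplace functional of a Poisson process gives
\[
\E e^{-\ip{\La x}x}=\exp\Big(-\sum_kc_k\Phi_{a,N}(z_k(x))\Big).
\]

Take the product of Lebesgue measure and the law of the weighted configuration, reweight it by $e^{-\ip{\La x}x}$ and normalize. We obtain a random pair $(Z,\La)$ with $\E f(Z)=W[\Phi_{a,N}]$. Given $\La$, the vector $Z$ is distributed as $\La^{-1/2}G$, so
\[
W[\Phi_{a,N}]=\E w(\La).
\]
Given $Z$, the configuration is again Poisson, with its intensity multiplied by $e^{-\lambda z_k(Z)}$, as one sees from its Laplace functional.

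We can therefore construct $(Z,\La)$ as follows. Draw $Z$ independently of $\omega$ and of the weights. Then keep each point with probability $e^{-\lambda z_k(Z)}$, and form $\La$ from the points that are kept. In this construction,
\begin{equation}\label{cox}
\E(\La\mid\omega)\le bB,\qquad\text{where }b=\max\Big(1,\max_k\E Me^{-Mz_k(Z)}\Big)\le2^N
\end{equation}
and $M$ is independent of $(Z,\La)$.

We claim that $b\le L(r)$. Given $\La$, the variable $z_k(Z)$ is exponential with mean $R_k=\ip{\La^{-1}u_k}{u_k}\ge1/\ip{\La u_k}{u_k}$. Hence
\[
\E Me^{-Mz_k(Z)}=\E\frac M{1+MR_k}\le\E\min(M,\ip{\La u_k}{u_k})\le\E M^{a/2}\,\big(\E\ip{\La u_k}{u_k}\big)^{1-a/2}.
\]
Here $\E M^{a/2}\le L(r)$, and $\E\La\le bI/(1-\alpha)$ by \eqref{cox} and \eqref{meanB}. Thus $b\le L(r)b^{1-a/2}$, which proves the claim.

Lemma \ref{jensen}(a), applied conditionally on $\omega$, now gives $W[\Phi_{a,N}]\ge b^{-p/2}\E w(B)$. Let $N\to\infty$ and use \eqref{limit}.
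\end{proof}

Taking $a=\alpha$ proves Theorem \ref{main} for $\K=\C$.

\begin{rem}
Over $\R$ the same computation produces $\E M(1+MR_k)^{-1/2}$. For $a=\alpha$ and fixed $R_k>0$, this stays bounded as $N\to\infty$ only if $r>1$. The real case with $r\le1$ needs the two further steps below.
\end{rem}

\subsection{A Fisher information estimate}
The next lemma is the only place where we use $r>1/2$. This is the classical condition for the density proportional to $e^{-|x|^r}$ on $\R$ to have finite Fisher information.

\begin{lem}\label{fisher}
Let $1/2<r<2$ and $0<\delta\le1$. Let $Q>0$ be a real matrix, let $e_1,\dots,e_m\in\R^d$, and suppose that $\La_0=Q+\sum_ie_ie_i^*$ satisfies
\[
\ip{\La_0^{-1}e_i}{e_i}\ge\delta\qquad\text{for all }i.
\]
Put $\La=Q+\sum_iM_ie_ie_i^*$, where the law of $(M_i)$ is that of independent variables $M_{\alpha,N_i}$, $N_i<\infty$, reweighted by $(\det\La)^{-1/2}$. Then $\E\La^{-1}\ge\La_0^{-1}/L(r,\delta)$, with a constant depending only on $r$ and $\delta$.
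\end{lem}
\begin{proof}
The vector $Z=\La^{-1/2}G$ has density proportional to $e^{-U}$, where
\[
U(x)=\ip{Qx}x+\sum_i\psi_i(\ip x{e_i}),\qquad\psi_i(y)=-\log\E e^{-y^2M_{\alpha,N_i}}.
\]
It is a finite mixture of Gaussian densities, which justifies all the integrations by parts below. Its Fisher matrix is
\begin{equation}\label{fish}
F=\E\nabla U(Z)\nabla U(Z)^*=\E\nabla^2U(Z)=2Q+\sum_i\E\psi_i''(\ip Z{e_i})\,e_ie_i^*.
\end{equation}
Let $K$ be the least number in $[2,\infty)$ with $F\le K\La_0$, and put $b=\sqrt{K/\delta}\ge1$. We will bound $K$.

Fix $i$ and drop it from the notation. Let $q$ be the density of $Y=\ip Ze$. For $h\in\R^d$, integration by parts against functions of $Y$ gives
\[
\E(\ip{\nabla U(Z)}h\mid Y)=-\ip eh\,\frac{q'(Y)}{q(Y)}.
\]
Hence $\ip eh^2\int(q')^2/q\le K\ip{\La_0h}h$. The choice $h=\La_0^{-1}e$ yields
\[
\int\frac{(q')^2}q\le b^2,\qquad\text{and so}\qquad\sup q\le\int|q'|\le b.
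\]

With $M=M_{\alpha,N_i}$ we have $\psi'(y)=2y\,\E Me^{-My^2}/\E e^{-My^2}$. For $|y|\le1$ the denominator is at least $(1-2^{-\alpha})/3$, so $|\psi'(y)|\le L(r)|y|^{r-1}$ by \eqref{mark}. The ratio of the two expectations is non-increasing in $y^2$, so $|\psi'(y)|\le L(r)|y|$ for $|y|\ge1$. With $\varrho=\min(r,1)$ we get
\[
\psi'(y)^2\le L(r)(|y|^{2\varrho-2}+y^2).
\]
Since $\La\ge ee^*$, we have $\E Y^2\le1/2$. Since $\varrho>1/2$,
\[
\E|Y|^{2\varrho-2}\le b^{2-2\varrho}+b\int_{-1/b}^{1/b}|y|^{2\varrho-2}\,dy\le L(r)b^{2-2\varrho}.
\]
Consequently,
\[
\E\psi''(Y)=-\int\psi'q'\le b\,(\E\psi'(Y)^2)^{1/2}\le L(r)b^{2-\varrho}.
\]

Inserting this in \eqref{fish}, we obtain $K\le\max(2,L(r)(K/\delta)^{1-\varrho/2})$. Therefore $K\le L(r,\delta)$. We finish with the Cram\'er--Rao argument. For every $h$,
\[
\ip{\La_0^{-1}h}h^2=\big(\E\ip Zh\ip{\nabla U(Z)}{\La_0^{-1}h}\big)^2\le\E\ip Zh^2\cdot K\ip{\La_0^{-1}h}h.
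\]
Thus $\frac12\E\La^{-1}=\E ZZ^*\ge\La_0^{-1}/K$.
\end{proof}

\subsection{Lower bound for real scalars}
A Lewis system in $\R^d$ is also a Lewis system in $\C^d$. To a test function $f$ on $\R^d$ we associate the test function
\[
x\mapsto\frac1{2\pi}\int_0^{2\pi}f(\re(e^{i\theta}x))\,d\theta
\]
on $\C^d$. We denote the two resulting functionals by $W^\R$ and $W^\C$. For a real matrix $\La$, the value $w(\La)$ is the same over both fields.

The complex mixing law carries the factor $(\det\La)^{-1}$, which penalizes large mixing variables more than the real factor $(\det\La)^{-1/2}$ does. We compensate by giving the complex variables the heavier tail $a=\alpha/2$.

\begin{lem}\label{couple}
Let the Lewis system be real, $1/2<r<2$ and $N<\infty$. Then, for almost every $\omega$,
\[
W^\C(V_{\alpha/2,N})\lesssim W^\R(V_{\alpha,N}).
\]
\end{lem}
\begin{proof}
Fix $\omega$. Let $v_1,\dots,v_m$ be the vectors $u_k$ attached to its points with $\tau\le1$, listed with multiplicity. Let $Q>0$ be the sum of $\tau^{-1/\alpha}u_ku_k^*$ over the other points. For $j\in\{0,\dots,N\}^m$ put
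\[
\La(j)=Q+\sum_i2^{j_i}v_iv_i^*,\qquad\ell_i(j)=2^{j_i}\ip{\La(j)^{-1}v_i}{v_i}.
\]
Note that $\ell_i(j)$ is non-increasing in every coordinate other than $j_i$. Each side of the claimed inequality equals $\E w(\La(J))$, where
\[
\P(J=j)\ \text{ is proportional to }\ (\det\La(j))^{-\beta}\prod_i\P(M_{a,N}=2^{j_i}).
\]
The parameters are $(a,\beta)=(\alpha/2,1)$ in the complex model and $(a,\beta)=(\alpha,1/2)$ in the real one. By dominated convergence we can fix $\delta=\delta(r)\in(0,1]$ such that
\begin{equation}\label{delta}
\frac{1-2^{-\alpha/2}}{\E(1+\delta M_{\alpha/2,\infty})^{-1}}\le1-2^{-\alpha}.
\end{equation}

\emph{Step 1: revealing $J$ in part.} In either model, start from $j=0$ with all indices open. At each step take the smallest open $i$ with $j_i<N$ and $\ell_i(j)\le\delta$, and ask whether $J_i>j_i$. If the answer is yes, increase $j_i$ by one. If it is no, close $i$. Stop when there is no such index, and call the final vector $\sigma$.

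At every moment the information collected is exactly that $J_i=j_i$ for closed $i$ and $J_i\ge j_i$ for open $i$. Suppose that we are about to ask about $i$, and condition also on the values of all the other coordinates of $J$. Given $M_{a,N}\ge2^{j_i}$, the variable $2^{-j_i}M_{a,N}$ has the law of $M'=M_{a,N-j_i}$. By the formula for the determinant of a rank one perturbation, the probability of the answer no is
\[
\frac{1-2^{-a}}{\E(1+(M'-1)\ell)^{-\beta}}.
\]
Here $\ell$ is the value of $\ell_i$ at the vector obtained from $J$ by replacing $J_i$ with $j_i$, so $0\le\ell\le\ell_i(j)\le\delta$. Now average over the other coordinates. Given the previous answers, the probability of no is at least $1-2^{-\alpha}$ in the real model. By \eqref{delta}, it is at most $1-2^{-\alpha}$ in the complex model.

\emph{Step 2: coupling the two procedures.} Let $\xi_{i,l}$ be independent and uniform on $[0,1]$. In each model, answer no to the question whether $J_i>l$ exactly when $\xi_{i,l}$ does not exceed the conditional probability of no given the previous answers. Each procedure uses each $\xi_{i,l}$ at most once, so it has the correct law. By Step 1, a question answered yes in the real model cannot be answered no in the complex one.

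We claim that the final vectors satisfy $\sigma^\R\le\sigma^\C$ coordinatewise. The argument is that of the least action principle for sandpiles \cite{FLP}. Suppose the claim fails, and look at the first step at which the real procedure leaves the set $\{j\le\sigma^\C\}$. Just before it,
\[
j\le\sigma^\C,\qquad j_i=\sigma_i^\C<N,\qquad\ell_i(j)\le\delta,
\]
and the question whether $J_i>j_i$ is answered yes. Then $\ell_i(\sigma^\C)\le\ell_i(j)\le\delta$. As the complex procedure stopped at $\sigma^\C$, it must have closed $i$. So it answered no to the same question, a contradiction.

Since $J\ge\sigma$ in each model, we conclude that
\begin{equation}\label{order}
W^\C(V_{\alpha/2,N})\le\E w(\La(\sigma^\C))\le\E w(\La(\sigma^\R)).
\end{equation}

\emph{Step 3: the coordinates that were not revealed.} In the real model condition on all the answers, and let $O$ be the set of open $i$ with $\sigma_i<N$. For $i\notin O$ we know that $J_i=\sigma_i$. For $i\in O$ we have $\ell_i(\sigma)>\delta$. The conditional law of $\La(J)$ is therefore of the form considered in Lemma \ref{fisher}, with
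\[
\La_0=\La(\sigma),\qquad e_i=2^{\sigma_i/2}v_i,\quad N_i=N-\sigma_i\quad(i\in O),
\]
and with the terms $i\notin O$ absorbed into $Q$. That lemma and Lemma \ref{jensen}(b) give
\[
w(\La(\sigma^\R))\lesssim\E\big(w(\La(J))\mid\text{the answers}\big).
\]
Take expectations and use \eqref{order}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $\K=\R$]
We apply in turn Lemma \ref{complex}, the first inequality in \eqref{quench} over $\C$, Lemma \ref{couple}, and the second inequality in \eqref{quench} over $\R$. For every finite $N$ this gives
\[
\E w(B)\lesssim W^\C[\Theta_{\alpha/2}]\lesssim\E W^\C(V_{\alpha/2,N})\lesssim\E W^\R(V_{\alpha,N})\le W^\R[\Phi_{\alpha,N}].
\]
The constants do not depend on $N$. Letting $N\to\infty$ and using \eqref{limit}, we get $\E w(B)\lesssim W^\R[\Theta_\alpha]\le\E f(X)$.
\end{proof}

\section{Corollaries}
We write $a\asymp b$ if $a/L(r)\le b\le L(r)a$. The first corollary identifies the covariance of $X$ and gives bounds that involve no randomness.

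\begin{cor}\label{iso}
Under the assumptions of Theorem \ref{main} we have $\E XX^*\asymp I$, and for every $T\subset\K^d$,
\[
\frac1{L(r)}\g_2(T)\le\E\sup_{t\in T}X_t\le L(r)\log^{1/s}(ed)\,\g_2(T).
\]
\end{cor}
\begin{proof}
By Lemma \ref{jensen}(a) and \eqref{meanB}, $\E w(B)\ge(1-\alpha)^{p/2}w(I)$. Both lower bounds therefore follow from Theorem \ref{main}, with $p=2$ and $p=1$ respectively. The upper bound for the covariance is Lemma \ref{cov}.

For an integer $m\ge1$, the matrix $\sum_{j\le md}u_{k_j}u_{k_j}^*$ is a sum of independent projections and has mean $mI$. By the matrix Chernoff inequality \cite{TRO}, it is at least $mI/2$ with probability at least $1-de^{-m/8}$. On this event $A\ge\frac12m^{-2/s}I$. Hence the operator norm of $A^{-1/2}$ has mean at most $L(r)\log^{1/s}(ed)$, and Theorem \ref{upper} gives the remaining bound.
\end{proof}

Next we pass to sections of the $\ell_r^n$ ball. The second assertion below says that the Lewis position is isotropic up to constants. We have not found it in the literature even for $r=1$.

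\begin{cor}
Under the assumptions of Theorem \ref{main}, let $Y$ be uniformly distributed on $\{x\in\K^d:\sum_kc_k|\ip x{u_k}|^r\le1\}$. Then
\[
\E\sup_{t\in T}\re\ip Yt\asymp d^{-1/r}\,\E\g_2(A^{-1/2}T),\qquad\E YY^*\asymp d^{-2/r}I.
\]
For $\K=\R$ and each $r\le1/2$, the ratio of the extreme eigenvalues of $\E YY^*$ is unbounded over Lewis systems.
\end{cor}
\begin{proof}
Let $R$ be independent of $Y$ and have the Gamma distribution with shape $1+2\beta d/r$. Computing the density shows that $R^{1/r}Y$ has the law of $X$. We have $\E R^{1/r}\asymp d^{1/r}$ and $\E R^{2/r}\asymp d^{2/r}$, which gives both estimates.

For $\K=\R$, scaling gives $\sum_kc_k\E z_k(X)^\alpha=d/r$. Since $\sum_kc_k=d$, some $k$ has $\E z_k(X)\ge r^{-1/\alpha}$. So the largest eigenvalue of $\E XX^*$ is bounded below, while in Section \ref{counter} the smallest one tends to zero.
\end{proof}

Finally, consider a finite connected graph without loops, with vertex set $\mathcal V$ of size $d+1$, a root $o$ and edge weights $J_e>0$. The \emph{random surface} $\phi:\mathcal V\to\R$, with $\phi(o)=0$, has density proportional to
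\[
\exp\Big(-\sum_{e=\{v,v'\}}J_e|\phi(v)-\phi(v')|^r\Big).
\]
For conductances $b=(b_e)$ let $R_b(v,v')$ be the effective resistance, and write $R_b(e)$ when $e=\{v,v'\}$.

\begin{cor}
Let $1/2<r<2$. There are conductances $b_e>0$ with $b_e=J_eR_b(e)^{r/2-1}$. Draw independent edges $e_1,e_2,\dots$ with $\P(e_j=e)=b_eR_b(e)/d$, and put
\[
a_e=\frac1{R_b(e)}\sum_{j:\,e_j=e}\min\Big(1,\frac dj\Big)^{2/r}.
\]
Then for all vertices $v,v'$,
\[
\E|\phi(v)-\phi(v')|^2\asymp R_b(v,v'),\qquad\text{and}\qquad\E\max_{v\in\mathcal V}\phi(v)\asymp\E\g_2(\mathcal V,\sqrt{R_a}).
\]
\end{cor}
\begin{proof}
Apply \eqref{lewis} to the signed incidence vectors of the edges, multiplied by $J_e^{1/r}$. It says that $S^{-1}$ is the Laplacian, grounded at $o$, of a network whose conductances $b_e$ satisfy the stated equation. The Lewis weights are $c_e=b_eR_b(e)$, and $\phi$ has the law of $S^{1/2}X$. The matrix $S^{-1/2}AS^{-1/2}$ is the grounded Laplacian with conductances $a_e$. The two claims are now Corollary \ref{iso} and Theorem \ref{main}.
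\end{proof}

The constants here do not depend on the graph, its degrees or its weights. On a fixed transient transitive graph, the order of the maximum of $|\phi|$ in growing domains was found in \cite[Corollary 1.5]{SEL}, for a wider class of potentials.

\begin{thebibliography}{99}
\bibitem{BK} F. Barthe, B. Klartag, \emph{Spectral gaps, symmetries and log-concave perturbations}, arXiv:1907.01823.
\bibitem{BMM} W. Bednorz, R. Martynek, R. Meller, \emph{Sudakov minoration for unconditional log-concave vectors}, arXiv:2609.31782.
\bibitem{BIK} M. Biskup, R. Koteck\'y, \emph{Phase coexistence of gradient Gibbs states}, Probab. Theory Related Fields 139 (2007).
\bibitem{BOG} R. Bogucki, \emph{Suprema of canonical Weibull processes}, arXiv:1503.06252.
\bibitem{BLM} J. Bourgain, J. Lindenstrauss, V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math. 162 (1989).
\bibitem{BUC} S. Buchholz, \emph{Phase transitions for a class of gradient fields}, Probab. Theory Related Fields 179 (2021).
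\bibitem{CP} M. B. Cohen, R. Peng, \emph{$\ell_p$ row sampling by Lewis weights}, arXiv:1412.0588.
\bibitem{ENT} A. Eskenazis, P. Nayar, T. Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. 46 (2018).
\bibitem{FLP} A. Fey, L. Levine, Y. Peres, \emph{Growth rates and explosions in sandpiles}, J. Stat. Phys. 138 (2010).
\bibitem{FL} S. Franz, M. Leone, \emph{Replica bounds for optimization problems and diluted spin systems}, J. Stat. Phys. 111 (2003).
\bibitem{HW} X. Hu, H. Wang, \emph{Failure of convex-hull bounds under log-convex tails}, arXiv:2607.00538.
\bibitem{HWW} X. Hu, H. Wang, X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959.
\bibitem{KR} S. Karlin, Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities I}, J. Multivariate Anal. 10 (1980).
\bibitem{LEW} D. R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math. 63 (1978).
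\bibitem{MV} C. Mukherjee, S. R. S. Varadhan, \emph{Identification of the polaron measure I}, Comm. Pure Appl. Math. 73 (2020).
\bibitem{PIS} G. Pisier, \emph{On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$}, Trans. Amer. Math. Soc. 276 (1983).
\bibitem{SZ} G. Schechtman, A. Zvavitch, \emph{Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$}, Math. Nachr. 227 (2001).
\bibitem{SEL} M. Sellke, \emph{Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality}, arXiv:2402.18737.
\bibitem{TAL} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.
\bibitem{TRO} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{UNC} \emph{Suprema of unconditional log-concave processes and the entropy of exponential tilts}, preprint, arXiv:2612.33733.
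\end{thebibliography}

\end{document}
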